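# On Finding the Error of Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features approximate a kernel at any fixed pair of inputs with a number of features independent of the input dimension $d$. Accuracy at all pairs costs a factor of $d$, but the known lower bounds show only that bad pairs exist. This leaves room for an embedding whose errors, like the collisions of a hash function, cannot be found. We show that no such embedding exists. One simple random walk, which sees only the approximate kernel values, finds an error of order $2^{-m/d}$ in *any* $m$-bit embedding of the Gaussian kernel, with *any* decoder, using $O(\min(m,d)^2)$ queries. This matches the best possible uniform error up to a constant. The dependence of uniform bounds on the diameter, by contrast, can be removed under a standard cryptographic assumption. The same walk breaks every nonlinear sketch of Euclidean distance with $o(d)$ bits, and gives a nearly tight lower bound for robust hashing of approximate Hamming distance.

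## 1 INTRODUCTION

The random Fourier features of Rahimi and Recht (2007) replace a shift-invariant kernel $k$ on $\mathcal X\subset\mathbb R^d$ by

$$s(x,y)=z(x)^{\mathsf T}z(y),\qquad z:\mathcal X\to\mathbb R^D .$$

They come with two kinds of guarantee. For a pair chosen before the features are drawn, $D=O(\varepsilon^{-2})$ gives error $\varepsilon$ in every dimension. For all pairs in a set of diameter $\ell$, it suffices to take

$$D=O\!\left(\frac d{\varepsilon^2}\log\frac{\sigma_p\ell}{\varepsilon}\right),$$

where $\sigma_p^2$ is the second moment of the frequencies (Rahimi and Recht, 2007; Sutherland and Schneider, 2015).

The second guarantee is the one invoked when inputs depend on the embedding, as when they come from an optimizer or an adversary. It may nevertheless be more than we need, since an error matters only if someone can locate it. Sutherland and Schneider (2015) measured the maximal error only for $d=1$, because estimating it was already costly for $d=2$. Could an embedding turn this difficulty to its advantage, and be far smaller than $d$ while remaining accurate on all inputs that an efficient procedure can produce?

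We show that it cannot. This holds even if the embedding is discontinuous or uses a secret key, and even if the inner product is replaced by an arbitrary decoder.

Earlier analyses of kernel embeddings concern the size of the maximal error. Sriperumbudur and Szabó (2015) obtain its optimal rate in $D$ for Fourier features, and Dutta and Dutta (2026) treat inputs on manifolds. Lower bounds for general embeddings come from rank or counting arguments (Alon, 2009; Alon and Klartag, 2017), which do not locate a bad pair.

Efficient attacks are known for *linear* sketches of the Euclidean norm. Hardt and Woodruff (2013) gave the first, Gribelyuk et al. (2025) treated integer sketches, and Ahmadian et al. (2025) used a number of queries nearly quadratic in the sketch dimension. These arguments depend on linearity. Nonlinear sketches are studied in cryptography as robust property-preserving hash functions (Boyle et al., 2019; Fleischhacker et al., 2022; Holmgren et al., 2022; Bogdanov et al., 2025). The lower bounds we know there for distance predicates do not use adaptivity, so they say little about constant-factor approximation, which is easy for nonadaptive inputs. To our knowledge, no efficient attack on general distance sketches was known.

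Section 2.1 describes the walk. Section 2.2 shows that it reduces any sketch with $o(d)$ bits to guessing. Section 2.3 gives the sharp error for longer codes, and Section 2.4 shows that the cost of a large diameter can be avoided. Section 3 applies the results to real-valued features and to hashing.

## 2 FINDABLE ERROR

A *sketch* on $\mathcal X$ has two parts. The encoder maps $x\in\mathcal X$ to a code $Z$. The decoder maps $Z$ and a query $y\in\mathcal X$ to an answer $s(x,y)$. The sketch has $m$ bits if $Z\in\{0,1\}^m$; we always take $m\ge1$.

Both parts are arbitrary measurable maps. They may share a secret seed of any length, which is not counted in $m$. The decoder may toss fresh coins at each query, but has no memory of earlier queries. Any feature map stored in finite precision is a sketch, since the decoder can embed $y$ itself.

An *attack* chooses $x$, has it encoded, and asks queries adaptively, seeing only the answers. Our attacks on sketches do not depend on the sketch, so we may regard the seed as fixed. They use $O(d)$ arithmetic operations per query.

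We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, and measure information in nats. The symbols $c,C,d_0$ denote positive absolute constants, which may change between occurrences.

### 2.1 THE WALK

Suppose an oracle holds a random variable $Z$. It answers a query $w\in\mathbb R^d$ with a sign $b\in\{\pm1\}$, computed from $Z$, $w$ and fresh coins. Let $p(w)=p_Z(w)$ be the mean answer.

Fix $a\in(0,1]$, a step size $0<\eta\le a/4$, and a number of steps $T$. Put $\tau:=T\eta^2$ and

$$v(\theta):=\min\{\theta/a,\ 1,\ \pi-2\theta\},\qquad \theta\in[0,\pi/2].$$

Starting from a random point $y_0$, do the following for $j=0,\dots,T-1$.

1. Draw $\theta_j\sim\mathrm{Unif}[0,\pi/2]$ and $g_j\sim\gamma$ independently.
2. Query $w_j=y_j\cos\theta_j+g_j\sin\theta_j$, and receive $b_j$.
3. With $\varphi_j=\eta v(\theta_j)$, set $y_{j+1}=y_j\cos\varphi_j-b_jg_j\sin\varphi_j$.

The walk thus turns slightly away from queries answered $+1$, and toward those answered $-1$.

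Correlating answers with Gaussian probes is familiar from Hardt and Woodruff (2013) and from attacks on classifiers (Chen et al., 2020). Randomizing the strength of the probe is familiar from fingerprinting codes (Steinke and Ullman, 2015). What lets us treat arbitrary sketches is the following inequality. It is analogous to the bound on the work that feedback can extract from information (Sagawa and Ueda, 2010).

**Lemma 1.** *Let $\mathcal I:=\mathbb E\,\mathrm{KL}(\mathrm{law}(y_0\mid Z)\,\|\,\gamma)$. Then*

$$\eta\sum_{j<T}\mathbb E\big[b_jv'(\theta_j)\big]\le\mathcal I+\frac{2\tau}{a}. \tag{1}$$

*Proof.* Assume $\mathcal I<\infty$, and define $\mathcal I_j$ in the same way for $y_j$. Consider one step and drop its index. Condition on $Z$ and on the oracle's coins for this step, so that $b=b(w)$ is a function. Let $h$ be the conditional density of $y$ with respect to $\gamma$.

Put $u=g\cos\theta-y\sin\theta$. For each $\theta$ the map $(y,g)\mapsto(w,u)$ is a rotation, and $y=w\cos\theta-u\sin\theta$. Hence $(w,u,\theta)$ has density $h(y)$ with respect to
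$$\nu=\gamma\otimes\gamma\otimes\mathrm{Unif}[0,\pi/2].$$

In these coordinates the step changes only the angle. The new point is

$$y^+=w\cos\theta^+-u\sin\theta^+,\qquad \theta^+=\theta+b(w)\,\eta v(\theta).$$

Since $\eta|v'|\le\frac12$ and $v$ vanishes at both endpoints, $\theta\mapsto\theta^+$ is a bi-Lipschitz bijection of $[0,\pi/2]$ for each $w$. The density of $(w,u,\theta^+)$, evaluated at that point, is therefore $h(y)/(1+b\eta v'(\theta))$. Its divergence from $\nu$ is

$$\mathbb E\log h(y)-\mathbb E\log\big(1+b\eta v'(\theta)\big).$$

The map $(w,u,\theta^+)\mapsto y^+$ sends $\nu$ to $\gamma$. By data processing, and by convexity to remove the conditioning on the coins,

$$\mathcal I_{j+1}\le\mathcal I_j-\mathbb E\log\big(1+b_j\eta v'(\theta_j)\big).$$

Now sum over $j$. The claim follows from $\mathcal I_T\ge0$, from $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, and from $\mathbb E v'(\theta)^2=\frac2\pi(\frac1a+2)\le\frac2a$. ∎

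The left side of (1) measures how well the answers separate small angles from large ones. An oracle with $m$ nats of information about a Gaussian starting point can do this only until $T\eta$ is of order $m$.

We must still show that the walk has not simply wandered away by then. The reason is that its drift is the gradient of a bounded function, namely

$$F(y):=\mathbb E_{\theta,g}\big[v(\theta)\tan\theta\;p(y\cos\theta+g\sin\theta)\big]. \tag{2}$$

**Lemma 2.** *Suppose $y_0\sim\gamma$ and $\tau\le1$. Let $S_j:=\eta\sum_{i<j}\mathbb E\|\nabla F(y_i)\|^2$. Then $|F|\le2$, and for all $j\le T$,*

$$S_j\le\mathbb E[F(y_0)-F(y_j)]+6\tau/a, \tag{3}$$

$$\mathbb E\|y_j-y_0\|^2\le 8j\eta S_j+32\tau d. \tag{4}$$

*Moreover,*

$$y_0-y_j=\eta\sum_{i<j}\nabla F(y_i)+M_j+R_j, \tag{5}$$

*where $M_j$ has mean zero given everything drawn before the walk, and*
$$\|R_j\|_{L^2}\le\tau\Big(\sqrt d+\tfrac12\max_{i\le j}\|y_i-y_0\|_{L^2}\Big).$$

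The proof is in Appendix A.1. When $T\eta\asymp m$, the drift moves the walk by only $O(\sqrt m)$, whereas typical distances are of order $\sqrt d$.

### 2.2 SHORT CODES

We first consider sketches that need only tell near points from far ones. Given $R>0$ and $\kappa>1$, call an answer *wrong* if it is $-1$ while $\|x-y\|\le R/\kappa$, or $+1$ while $\|x-y\|\ge R$.

**Proposition 1.** *Let $0<\delta<\frac12$ and $d\ge C\kappa^2m/\delta^3$. There is an attack, asking at most $C\kappa^2m^2/\delta^4$ queries, with the following property. For every $m$-bit sketch on the ball of radius $4R$ in $\mathbb R^d$ with answers in $\{\pm1\}$, the last answer is wrong with probability at least $\frac12-\delta$.*

*The same holds for any randomized encoder, with any range, for which the mutual information $I(x;Z)$ is at most $m$ under every law of $x$.*

The attack draws $x$ from a Gaussian, starts the walk at $x$, and stops at a random time. By Lemma 2 the walk is still close to $x$, so small angles give near queries and large angles give far ones. By Lemma 1 the decoder accepts the far queries about as often as the near ones. Appendix A.2 has the details.

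Consider any continuous radial kernel that equals $1$ at the origin and vanishes at infinity. Thresholding $s$ at $\frac12$ shows that, on a large enough ball, a sketch with $o(d)$ bits has findable error arbitrarily close to $\frac12$. That is the error of the constant answer $\frac12$.

The quadratic number of queries is optimal up to logarithms. If $\tilde O(\sqrt T)$ independent constant-size sketches are combined by a differentially private median, the result withstands $T$ adaptive queries (Hassidim et al., 2020; Beimel et al., 2022), and this decoder needs no memory.

### 2.3 SHARP ERROR BOUND

Our main result determines the findable error for long codes as well. Let $k(x,y)=\psi(\|x-y\|^2)$, where $\psi:[0,4]\to[0,1]$ is continuous and strictly decreasing, with an $L$-Lipschitz inverse. The Gaussian kernel $\psi(t)=e^{-t/2}$ has $L=2e^2$. The Laplace and Matérn kernels also qualify.

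**Proposition 2.** *Let $d\ge d_0$ and $m\le d^2$. There is an attack, asking at most $C\min(m,d)^2$ queries, with the following property. For every $m$-bit sketch on the unit ball of $\mathbb R^d$, it outputs points $x,y$ of the ball with*

$$\mathbb E\min\{1,\ |s(x,y)-k(x,y)|\}\ \ge\ \frac cL\,2^{-m/d}.$$

For the Gaussian kernel this is optimal up to the constant. The unit ball is covered by $2^m$ balls of radius $3\cdot2^{-m/d}$, and $k$ is $1$-Lipschitz in $x$. Rounding $x$ to the nearest center therefore has *uniform* error at most $3\cdot2^{-m/d}$. So asking only for accuracy against efficient attacks gains no more than a constant factor over plain rounding.

For comparison, $m$ Fourier features, each randomly rounded to one bit, have error $O(m^{-1/2})$ at a fixed pair in any dimension.

The attacker knows $x$ and can check the error. Thus $O(L2^{m/d})$ independent runs observe an error of at least half the stated bound with probability $0.99$.

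The proof splits $x$ into independent Gaussian increments at many scales. At each scale, differences of kernel values estimate inner products with the part of $x$ not yet revealed. If those estimates are accurate along the walk, Lemma 1 forces the code to hold almost as much information about the increment as $x$ itself does. The losses at the different scales are summable, which gives the exact exponent. The full argument is in Appendix A.3.

### 2.4 DEPENDENCE ON THE DIAMETER

On a ball of radius $\ell$, uniform error below $\frac14$ for the Gaussian kernel requires $m\ge d\log_2(\ell/2)$, because points at distance at least $2$ need different codes. This part of the cost does disappear when the attacker is efficient.

**Proposition 3.** *Let $k$ be the Gaussian kernel, $0<\varepsilon\le\frac14$, and $H:\{0,1\}^*\to\{0,1\}^\lambda$ a polynomial-time hash function. There is a polynomial-time sketch on all of $\mathbb R^d$ with*

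$$m\le d\left(\log_2\frac1\varepsilon+C\log\log\frac d\varepsilon\right)+\lambda$$

*such that any pair with $|s(x,y)-k(x,y)|>\varepsilon$ yields a collision of $H$ in polynomial time.*

The construction, in Appendix A.4, adapts to Euclidean distance the combination of syndromes and hashing used by Holmgren et al. (2022).

Suppose $H$ is collision resistant, $\lambda=O(d)$, and $\varepsilon=d^{-\Theta(1)}$. Then Propositions 2 and 3 together show that accuracy $\varepsilon$ against efficient attacks takes $(1+o(1))\,d\log_2(1/\varepsilon)$ bits, on the unit ball and on all of $\mathbb R^d$ alike.

## 3 CONSEQUENCES

### 3.1 REAL-VALUED FEATURES

A feature map with exact real coordinates has no bit length. When it is decoded by inner products, however, infinite precision does not protect it.

**Proposition 4.** *Let $k$ be the Gaussian kernel, $d\ge d_0$ and $D\le e^{d/8}$. Let $z:\mathbb R^d\to\mathbb R^D$ be any measurable map. With $O(d^2)$ evaluations of $z$ and polynomial time, one can find $x,y$ of norm $O(\sqrt{\log(2+D/d)})$ such that*

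$$\mathbb E\min\{1,\ |z(x)^{\mathsf T}z(y)-k(x,y)|\}\ge c\min\{1,\ d/D\}.$$

*Proof.* Let $\bar z(x)=z(x)$ if $\|z(x)\|^2\le2$, and $\bar z(x)=0$ otherwise. We apply Proposition 1 with $R=2$, $\kappa=4$, $\delta=\frac16$ and $m=cd$. The domain is the ball of radius $8$ around a center $o$, drawn uniformly from $\{\pm\Lambda/\sqrt d\}^d$, where
$$\Lambda=16+\sqrt{2\log(2+1296D/m)}.$$

Encode $x$ as $Z=\sqrt m\,\bar z(x)+G$, with $G\sim\mathcal N(0,I_D)$. Then $I(x;Z)\le\frac m2\mathbb E\|\bar z(x)\|^2\le m$. Answer $+1$ exactly when $Z^{\mathsf T}\bar z(y)\ge\sqrt m/2$.

Run the attack twice with the same $G$, and with all other randomness, including the center, independent. Let $(x,y)$ and $(x',y')$ be the inputs and last queries of the two runs. Output whichever of
$$(x,y),\quad(y,y'),\quad(x,x),\quad(y,y),\quad(y',y')$$
has the largest error, and let $\varepsilon_*$ be that error truncated at $1$. If $\varepsilon_*<1$, then $\bar z=z$ at these points. In all cases, therefore, $\bar z$ has error at most $3\varepsilon_*$ on these pairs.

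Near pairs have $k>\frac56$ and far pairs have $k<\frac16$. A wrong answer thus means $|Z^{\mathsf T}\bar z(y)/\sqrt m-k(x,y)|\ge\frac13$. It occurs with probability at least $\frac13$, so

$$3\,\mathbb E\varepsilon_*+\frac{\mathbb E|G^{\mathsf T}\bar z(y)|}{\sqrt m}\ge\frac19 .$$

If $\mathbb E\varepsilon_*\ge\frac1{54}$ we are done. Otherwise let $\sigma=\operatorname{sign}(G^{\mathsf T}\bar z(y))$, define $\sigma'$ likewise, and put $\mu=\mathbb E[\sigma\bar z(y)\mid G]$. Then $\mathbb E\,G^{\mathsf T}\mu\ge\sqrt m/18$. The runs are independent and identically distributed given $G$, so Cauchy–Schwarz gives

$$\mathbb E\big[\sigma\sigma'\,\bar z(y)^{\mathsf T}\bar z(y')\big]=\mathbb E\|\mu\|^2\ge\frac m{324D}.$$

By Hoeffding's inequality, the two centers are at least $\Lambda$ apart except with probability $e^{-d/8}\le1/D$. For $d\ge d_0$ it follows that
$$\mathbb E\,k(y,y')\le \frac1D+e^{-(\Lambda-16)^2/2}\le \frac m{648D}.$$
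Hence $3\,\mathbb E\varepsilon_*\ge m/(648D)$. ∎

### 3.2 PROPERTY-PRESERVING HASHING

Boyle et al. (2019) study hash functions on $\{0,1\}^n$ whose digests reveal whether two strings are close or far, even when an efficient adversary chooses the strings. Suppose that close means Hamming distance at most $t$, and far means at least $\kappa t$.

For a constant $\kappa>1$ and nonadaptive inputs, a constant number of bits gives any constant error probability. Robust constructions use about $t\log(n/t)$ bits plus a cryptographic overhead, and they decide the threshold $t$ exactly (Holmgren et al., 2022). We show that allowing a constant gap saves at most the logarithm and that overhead.

**Proposition 5.** *Let $\kappa>1$, $n\ge C\kappa t$ and $m\le ct/\kappa^3$. There is a polynomial-time attack, asking $O(\kappa^2m^2)$ queries, that makes any $m$-bit sketch on $\{0,1\}^n$ misclassify a close or far pair with probability at least $\frac13$.*

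*Proof.* For $x$ in the unit ball of $\mathbb R^d$, let $\iota(x)$ consist of the $n'$ bits $\mathbf 1\{\omega_i^{\mathsf T}(x,1)>0\}$, padded with zeros to length $n$. Here the $\omega_i\sim\mathcal N(0,I_{d+1})$ are independent.

One bit separates $x$ from $y$ with probability $\angle((x,1),(y,1))/\pi$. This lies between $c_1\|x-y\|$ and $\|x-y\|$, for an absolute $c_1>0$. The separating sets are symmetric differences of halfspaces, so their class has VC dimension $O(d)$. For such a class, the expected maximal deviation of empirical frequencies from probabilities is $O(\sqrt{d/n'})$ (Vershynin, 2018, Section 8.3).

Take $n'=\lceil8\kappa t/c_1\rceil\le n$, and $\kappa'=C_1\kappa$ with $C_1$ a large constant. Take $d=\Theta(\kappa'^2m)$, as Proposition 1 requires for $\delta=0.1$. Since $m\le ct/\kappa^3$, the maximal deviation is at most $1/\kappa'$ with probability $0.99$. On that event:

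- $\|x-y\|\le1/(4\kappa')$ gives Hamming distance at most $2n'/\kappa'\le t$;
- $\|x-y\|\ge\frac14$ gives Hamming distance at least $c_1n'/8\ge\kappa t$.

Apply Proposition 1, with $R=\frac14$ and ratio $\kappa'$, to the sketch composed with $\iota$. It succeeds with probability at least $0.4-0.01$. ∎

No computational assumption is involved. The attacker also needs only finite precision: given the answers, rounding errors in the walk accumulate additively, and they change a bit of $\iota$ with negligible probability.

## 4 DISCUSSION

Uniform error bounds charge for both the dimension and the diameter of the domain. We have shown that the charge for dimension is unavoidable even against efficient procedures, and that the error they can find in the best $m$-bit sketch is of order exactly $2^{-m/d}$. The charge for diameter can be avoided, at least with a general decoder.

Two limits remain. Lemma 1 needs a decoder without memory, so our results do not cover data structures that learn from past queries. For exact real features decoded by inner products, Proposition 4 requires $D=\Omega(d/\varepsilon)$, while Fourier features use $\tilde O(d/\varepsilon^2)$. We do not know which power of $\varepsilon$ is correct against efficient attacks.

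## A PROOFS FOR FINDABLE ERROR (SECTION 2)

### A.1 PROOF OF LEMMA 2

Let $U_\theta f(y)=\mathbb E f(y\cos\theta+g\sin\theta)$. This is the Ornstein–Uhlenbeck semigroup at time $-\log\cos\theta$, with generator $\mathcal L=\Delta-y^{\mathsf T}\nabla$ (Bakry et al., 2014, Section 2.7). In particular, $\partial_\theta U_\theta=\tan\theta\,\mathcal LU_\theta$.

#### A.1.1 Regularity

Let $f$ be measurable with $|f|\le1$, and let $0<\theta<\pi/2$. Differentiating the Gaussian density of $w=y\cos\theta+g\sin\theta$ gives

$$\nabla U_\theta f=\cot\theta\;\mathbb E[f(w)g],\qquad \nabla^2U_\theta f=\cot^2\theta\;\mathbb E[f(w)(gg^{\mathsf T}-I)].$$

By Bessel's inequality, the first expectation has norm at most $1$, and the second has Frobenius norm at most $\sqrt2$.

We have $F=\mathbb E_\theta[v\tan\theta\,U_\theta p]$, where $v\tan\theta\le2$ and $v\cot\theta\le1/a$. By dominated convergence $F$ is $C^2$, with

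$$|F|\le2,\qquad \nabla F(y)=\mathbb E[v(\theta)p(w)g],\qquad\|\nabla F\|\le1,\qquad\|\nabla^2F\|_{\mathrm F}\le\sqrt2/a. \tag{6}$$

Since $v$ vanishes at both endpoints, integration by parts gives

$$\mathcal LF=\mathbb E_\theta[v\,\partial_\theta U_\theta p]=-\mathbb E_\theta[v'\,U_\theta p],\qquad\text{so}\qquad|\mathcal LF|\le\mathbb E|v'|\le2 .$$

Dynkin's formula reads $U_\varphi F-F=\int_0^\varphi\tan t\;U_t(\mathcal LF)\,\mathrm dt$, and $\|\nabla U_t(\mathcal LF)\|\le2\cot t$. For $0\le\varphi\le\frac14$ we obtain

$$|U_\varphi F-F|\le2\varphi^2,\qquad\|\nabla U_\varphi F-\nabla F\|\le2\varphi. \tag{7}$$

#### A.1.2 One Step

Condition on the past and on the current $\theta$, and let $\varphi=\eta v(\theta)$. The vector $\xi=bg$ has density $1+\chi$ with respect to $\gamma$, where

$$\chi(\xi)=\tfrac12\big[p(y\cos\theta+\xi\sin\theta)-p(y\cos\theta-\xi\sin\theta)\big].$$

The function $\chi$ is odd and bounded by $1$. The vector $\mu_\theta:=\int\chi(\xi)\,\xi\,\mathrm d\gamma=\mathbb E_g[p(w)g]$ has norm at most $1$.

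Expand $\Phi(\xi)=F(y\cos\varphi-\xi\sin\varphi)$ in Hermite polynomials.

- Its constant term is $U_\varphi F(y)$.
- Its linear coefficient is $\int\nabla\Phi\,\mathrm d\gamma=-\tan\varphi\,\nabla U_\varphi F(y)$.
- Its degree-$r$ parts satisfy $\sum_r r(r-1)\|\Phi_r\|^2_{L^2(\gamma)}=\int\|\nabla^2\Phi\|_{\mathrm F}^2\,\mathrm d\gamma$. By (6), the terms of degree at least two have total norm at most $\varphi^2/a$.

Integrating against $1+\chi$ and using (7),

$$\begin{aligned}\mathbb E F(y^+)&\le U_\varphi F(y)-\tan\varphi\;\mu_\theta^{\mathsf T}\nabla U_\varphi F(y)+\varphi^2/a\\&\le F(y)-\varphi\,\mu_\theta^{\mathsf T}\nabla F(y)+6\varphi^2/a .\end{aligned}$$

By (6), $\mathbb E_\theta[\varphi\mu_\theta]=\eta\nabla F(y)$. Averaging over $\theta$ and summing over the steps proves (3).

#### A.1.3 Displacement

We can write $y_i-y_{i+1}=\varphi_ib_ig_i+r_i$, with $\|r_i\|\le\frac12\eta^2(\|y_i\|+\|g_i\|)$. Given the past, $\varphi_ib_ig_i$ has mean $\eta\nabla F(y_i)$ and mean squared norm at most $\eta^2d$.

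This gives (5), where $R_j=\sum_{i<j}r_i$ and $M_j$ is a martingale with $\mathbb E\|M_j\|^2\le\tau d$. The bound on $R_j$ follows from $\|y_0\|_{L^2}=\sqrt d$.

Let $W_j=\max_{i\le j}\|y_i-y_0\|_{L^2}$, which is finite. By (5) and Cauchy–Schwarz,

$$W_j\le\sqrt{j\eta S_j}+\sqrt{\tau d}+\tau\sqrt d+\tfrac12\tau W_j .$$

Since $\tau\le1$, we get $W_j\le2\sqrt{j\eta S_j}+4\sqrt{\tau d}$, which implies (4). ∎

### A.2 PROOF OF PROPOSITION 1

Rescale so that $R=\sqrt d/2$. The domain then has radius $2\sqrt d$. Draw $x\sim\gamma$ and set $y_0=x$. Whenever $x$ or a query lies outside the domain, the attack submits the center in its place. The oracle still has the form required in Section 2.1, and $\mathcal I=I(x;Z)\le m$.

Let $A=C_0/\delta$ with $C_0$ a large constant, and take

$$a=\frac1{A\kappa},\qquad T=\left\lceil\frac{A^2m^2}{a^2}\right\rceil,\qquad\eta=\frac{Am}T .$$

Then $\eta\le a/4$, $\tau\le a^2$, and $T=O(\kappa^2m^2/\delta^4)$. The hypothesis on $d$ gives $Am\le a^2d$.

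Call $[0,a]$ the *near zone* and $[\frac{\pi-1}2,\frac\pi2]$ the *far zone*. The attack picks $j$ uniformly from $\{0,\dots,T-1\}$ and runs $j$ steps. It then picks a zone by a fair coin, and asks $w_j$ with $\theta_j$ uniform in that zone.

#### A.2.1 The Answers

Let $b_{\rm near}$ and $b_{\rm far}$ be the expected last answers in the two cases. The derivative $v'$ is $1/a$ on the near zone, $-2$ on the far zone, and zero elsewhere. Lemma 1 therefore says

$$T\eta\cdot\tfrac2\pi\,(b_{\rm near}-b_{\rm far})\le m+2a,$$

so $b_{\rm near}-b_{\rm far}\le5/A$. The probability of getting $-1$ in the near zone or $+1$ in the far zone is then

$$\frac12-\frac{b_{\rm near}-b_{\rm far}}4\ \ge\ \frac12-\frac2A .$$

#### A.2.2 The Distances

By (3), $S_j\le10$. By (4),
$$\mathbb E\|y_j-x\|^2\le80Am+32a^2d\le112a^2d.$$

Write $w_j=w^\circ+(y_j-x)\cos\theta_j$, where $w^\circ=x\cos\theta_j+g_j\sin\theta_j$. The angle $\theta_j$ is independent of $(x,y_j,g_j)$. Given $\theta_j$,
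$$w^\circ\sim\gamma,\qquad w^\circ-x\sim\mathcal N\big(0,(2-2\cos\theta_j)I\big).$$

In the near zone, $\|w_j-x\|_{L^2}\le12a\sqrt d$. By Markov's inequality, $\|w_j-x\|\le R/\kappa$ except with probability $O(A^{-2})$.

In the far zone, $2-2\cos\theta_j\ge1$. Except with probability $O(1/d+A^{-2})$, we have $\|w^\circ-x\|\ge\frac34\sqrt d$ and $\|y_j-x\|\le\frac14\sqrt d$, so $\|w_j-x\|\ge R$.

In either zone, $x$ and $w_j$ lie in the domain except with probability $O(1/d+A^{-2})$. Since $d\ge A^3$, the last answer is wrong with probability at least $\frac12-O(1/A)\ge\frac12-\delta$. ∎

### A.3 PROOF OF PROPOSITION 2

We give an attack with $O(d^2)$ queries. If $m<d$, running it in a subspace of dimension $\max(m,d_0)$ gives error at least $c/L$ with $O(m^2)$ queries, as claimed.

#### A.3.1 Scales

Let $N$ be an integer chosen below, and $\alpha=1/(6N)$. For independent $G_1,\dots,G_N\sim\gamma$, define

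$$x=\frac{\alpha}{\sqrt d}\sum_{i\le N}\sqrt{2i-1}\,G_i,\qquad o_n=\frac{\alpha}{\sqrt d}\sum_{i>n}\sqrt{2i-1}\,G_i,\qquad X_n=\frac1n\sum_{i\le n}\sqrt{2i-1}\,G_i .$$

Then $X_n\sim\gamma$ and $x=o_n+\alpha nX_n/\sqrt d$. Also

$$\mathbb E\,X_n^{\mathsf T}G_n=\rho_nd,\qquad\text{where }\rho_n:=\frac{\sqrt{2n-1}}n\le1 .$$

Let $Z$ be the code of $x$, or of $0$ if $\|x\|>1$. At scale $n$ the walk starts from $y_0=G_n$, and its oracle holds $(Z,G_{n+1},\dots,G_N)$. The quantity in Lemma 1 is then $\mathcal I^{(n)}=I(G_n;Z\mid G_{n+1},\dots,G_N)$. By the chain rule,

$$\sum_{n\le N}\mathcal I^{(n)}\le m\log2. \tag{8}$$

Fix $n$, and abbreviate $X=X_n$, $o=o_n$, $\rho=\rho_n$. The attacker can sample $(x,o,G_n)$ from three Gaussian vectors.

#### A.3.2 The Oracle

The oracle will imitate the linear function $q(w)=X^{\mathsf T}w/(18d)$. With $u=w/(12\sqrt d)$,

$$\|x-(o-u)\|^2-\|x-(o+u)\|^2=4(x-o)^{\mathsf T}u=6\alpha n\,q(w).$$

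If $\|o\|\le\frac12$ and $\|u\|\le\frac12$, query the sketch at $o\pm u$. Clip the two answers to the range of $\psi$, and apply $\psi^{-1}$ to get $t_\pm$. Return a random sign whose mean is $(t_--t_+)/(6\alpha n)$, clipped to $[-1,1]$. If either norm condition fails, return a fair sign.

Run the walk with $a=1$ and

$$\beta=\mathbb E[v(\theta)\sin\theta],\qquad B=\frac{\beta}{18d},\qquad T=\lceil B^{-2}\rceil,\qquad\eta=\frac{\rho}{BT}.$$

Here $\beta\in(0,1)$ is an absolute constant. Thus $T=O(d^2)$, $\eta\le\frac14$, $T\eta=\rho/B$, and $\tau\le\rho^2$. Lemma 2 gives

$$S_j\le10,\qquad\mathbb E\|y_j-y_0\|^2\le C\rho d\,(S_j+\rho). \tag{9}$$

Let $\varepsilon_j$ be the expectation of $\min\{1,|s-k|\}$ for a uniformly chosen one of the two kernel queries at step $j$. We count this error as zero if no query is made or if $\|x\|>1$. Put

$$e_j=\mathbb E|p(w_j)-q(w_j)|,\qquad\zeta_j=\frac{L\varepsilon_j}{\alpha n}+e^{-d/2}.$$

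We claim that

$$e_j\le C\zeta_j+\frac{\mathbb E\|y_j-y_0\|^2}{d}. \tag{10}$$

To see this, let $w^\circ=y_0\cos\theta_j+g_j\sin\theta_j\sim\gamma$. Let $\mathcal E$ be the event that $\|x\|,\|o\|\le\frac12$ and $\|X\|,\|w^\circ\|\le3\sqrt d$. Gaussian concentration gives $\Pr(\mathcal E^c)\le4e^{-2d}$. There are three cases.

- On $\mathcal E$ with $\|y_j-y_0\|\le3\sqrt d$, we have $\|w_j\|\le6\sqrt d$. The kernel queries are made and $|q(w_j)|\le1$, so clipping only reduces the error. The contribution to $e_j$ is at most $L\varepsilon_j/(3\alpha n)$.
- On $\mathcal E$ with $\|y_j-y_0\|>3\sqrt d$, we have $|p-q|\le1+\|y_j-y_0\|/(3\sqrt d)\le\|y_j-y_0\|^2/d$.
- On $\mathcal E^c$, we use $|p-q|\le1+\|X\|\|w_j\|/(18d)$. By (9), $\|w_j\|_{L^2}\le C\sqrt d$. Hölder's inequality with exponents $4,2,4$ bounds the contribution by $Ce^{-d/2}$.

This proves (10).

#### A.3.3 Information at One Scale

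Integration by parts gives $\mathbb E[v'(\theta)\cos\theta]=\beta$. Both $|v'|$ and $v\tan\theta$ are at most $2$. Replacing $p$ by $q$ in $\mathbb E[b_jv'(\theta_j)]$ and in (2) therefore yields, for $j<T$,

$$\mathbb E[b_jv'(\theta_j)]\ge B\,\mathbb E X^{\mathsf T}y_j-2e_j,\qquad\big|\mathbb EF(y_j)-B\,\mathbb E X^{\mathsf T}y_j\big|\le2e_j. \tag{11}$$

We next bound how fast the walk loses its correlation with $X$. Let $V_j=B\,\mathbb E X^{\mathsf T}(y_0-y_j)$. From (3) and (11),

$$S_j\le V_j+2e_0+2e_j+6\rho^2. \tag{12}$$

Now take the inner product of (5) with $2BX$, and take expectations. The martingale term vanishes. By (9), the remainder contributes $O(\rho^2)$. Since $2BX^{\mathsf T}\nabla F\le B^2\|X\|^2+\|\nabla F\|^2$,

$$2V_j\le j\eta B^2d+S_j+C\rho^2 .$$

Combining this with (12) gives

$$V_j\le j\eta B^2d+2e_0+2e_j+C\rho^2. \tag{13}$$

Since $j\eta B^2d\le\rho$, equations (12) and (13) also give $S_j\le C(\rho+e_0+e_j)$.

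We can now bound $e_j$ in two passes. Using $S_j\le10$ in (9) and (10) gives $e_j\le C(\zeta_j+\rho)$, and hence $S_j\le C(\rho+\zeta_0+\zeta_j)$. Using this better bound in (9) and (10) gives

$$e_j\le C(\zeta_0+\zeta_j+\rho^2).$$

Recall that $\mathbb E X^{\mathsf T}y_0=\rho d$. By (11) and (13),

$$\mathbb E[b_jv'(\theta_j)]\ge B\rho d-j\eta B^2d-C(\zeta_0+\zeta_j+\rho^2).$$

Multiply by $\eta$ and sum over $j<T$. Because $T\eta=\rho/B$, the first two terms contribute at least $\rho^2d-\frac12\rho^2d$. Lemma 1 now gives

$$\frac{\mathcal I^{(n)}}d\ \ge\ \frac{\rho_n^2}2-\frac{2\rho_n^2}d-C\rho_n\left(\rho_n^2+e^{-d/2}+\frac{L\bar\varepsilon_n}{\alpha n}\right), \tag{14}$$

where $\bar\varepsilon_n=\frac12\varepsilon_0+\frac1{2T}\sum_{j<T}\varepsilon_j$ is computed at scale $n$.

#### A.3.4 Summing Over Scales

From $\rho_n^2=2/n-1/n^2$ we have

$$\log N-1\le\sum_{n\le N}\frac{\rho_n^2}2\le1+\log N,\qquad\sum_{n\le N}\rho_n^3\le C,\qquad\sum_{n\le N}\rho_n\le C\sqrt N .$$

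Thus (8) and (14) give, for an absolute constant $C_0$,

$$\frac md\log2\ \ge\ \log N-C_0\left(1+\frac{1+\log N}d+\sqrt Ne^{-d/2}\right)-\frac{C_0L}\alpha\sum_{n\le N}\frac{\rho_n}n\,\bar\varepsilon_n .$$

Choose $N=\lceil e^{3C_0+1}2^{m/d}\rceil$. Since $m\le d^2$, the expression in parentheses is at most $3$ for $d\ge d_0$. Therefore

$$\sum_{n\le N}\frac{\rho_n}n\,\bar\varepsilon_n\ \ge\ \frac{\alpha}{C_0L}\ \ge\ \frac cL\,2^{-m/d}.$$

The attack picks $n$ with probability proportional to $\rho_n/n$; these weights sum to less than $4$. It picks $j=0$ with probability $\frac12$, and otherwise picks $j$ uniformly from $\{0,\dots,T-1\}$. It runs the walk at scale $n$ up to step $j$, and outputs $x$ with a uniformly chosen one of that step's two kernel queries. If there is no such query, or if $\|x\|>1$, it outputs the encoded point twice. Its expected truncated error is at least one quarter of the last sum. ∎

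### A.4 PROOF OF PROPOSITION 3

Let $\Gamma=\lceil\log_2(d+1)\rceil$. For every $t$, a shortened BCH code gives a linear syndrome of at most $t\Gamma$ bits for strings in $\{0,1\}^d$. A string can be recovered in polynomial time from its syndrome and any copy with at most $t$ errors (MacWilliams and Sloane, 1977). Put

$$R=\sqrt{2\log(1/\varepsilon)},\qquad J=\lceil\log_2(R/\varepsilon+1)\rceil,\qquad j_0=\lceil\tfrac12\log_2\Gamma\rceil,\qquad t_j=\lfloor4^{1-j}d\rfloor .$$

#### A.4.1 Encoding

Let $\bar x\in\mathbb Z^d$ be a nearest integer vector to $x\sqrt d/\varepsilon$. The code stores:

- the residues $\bar x\bmod2^{J+j_0}$;
- for each $j\ge j_0$ with $t_j\ge1$, the $t_j$-error syndrome of the bit plane $\lfloor\bar x/2^{J+j}\rfloor\bmod2$;
- the hash $H(\bar x)$.

The syndromes take at most $\Gamma\sum_{j\ge j_0}t_j\le6d$ bits. Hence $m\le d(J+j_0+6)+\lambda$, which gives the stated length.

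#### A.4.2 Decoding

Let $\bar y=y\sqrt d/\varepsilon$, and suppose first that $\|x-y\|\le R$. Then $\|\bar x-\bar y\|\le2^J\sqrt d$.

Given $\bar x\bmod2^{J+j}$, guess each $\bar x_i$ as the integer in its residue class nearest to $\bar y_i$. The guess is right unless $|\bar x_i-\bar y_i|\ge2^{J+j-1}$, which holds for at most $t_j$ coordinates. The syndrome therefore recovers the next bit plane, and with it $\bar x\bmod 2^{J+j+1}$. Once $t_j=0$, every guess is right.

The decoder runs this procedure for any $y$, obtaining a candidate $\hat x$, which it takes to be $0$ if a decoding step fails. It answers $k(\varepsilon\hat x/\sqrt d,\,y)$ if $H(\hat x)=H(\bar x)$, and $0$ otherwise.

If $\hat x=\bar x$, the error is at most $\varepsilon/2$, since $k$ is $1$-Lipschitz in its first argument. If $\hat x\ne\bar x$, then $\|x-y\|>R$ and $k(x,y)<\varepsilon$, so the answer $0$ is accurate. An error larger than $\varepsilon$ therefore requires $\hat x\neq\bar x$ and $H(\hat x)=H(\bar x)$, which is a collision. ∎
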